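\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\renewcommand{\thesubsection}{(\alph{subsection})}
\newtheorem*{theorem}{Theorem}
\newcommand{\ex}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Oh}{\mathcal{O}}

\title{The statistics of re-weighted sampling to all orders\\
and the convenience of integrating by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A re-weighted average is a ratio of two random sums, and its random denominator
complicates the study of its bias and variance. Ceriotti, Brain, Riordan and
Manolopoulos proved that both have complete asymptotic expansions in inverse
powers of the number of samples. Here we give a short, self-contained proof of
their theorem, in which one integration by parts, iterated, produces the
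coefficients and controls the remainder. No estimate of the moments of a sum is
needed. The same argument removes the hypothesis on the inverse moments of the
weight, and gives a formula for the general coefficient.
\end{abstract}

\section{Introduction}

The distribution that one can afford to sample is often not the one that one
wishes to study. The usual remedy, in molecular simulation \cite{torrie} as in
Bayesian statistics \cite{geweke}, is to draw $n$ independent points from a
convenient density $p_0$, and to give each a weight $w_i$ proportional to the
ratio of the target density $p$ to $p_0$. If $a_i$ is the value of an observable
at the $i$th point, its mean under $p$ is estimated by
\begin{equation}\label{eq:average}
  \bar a_n=\frac{1}{z}\sum_{i=1}^n a_iw_i,\qquad z=\sum_{i=1}^n w_i .
\end{equation}

The leading terms in the bias and the variance of $\bar a_n$ are classical
\cite{hesterberg}. Ceriotti, Brain, Riordan and Manolopoulos \cite{cbrm} proved
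that they are the start of complete expansions in $1/n$. Their proof develops
$1/z$ in a geometric series about the mean of $z$. It then finds the dependence
on $n$ of all the central moments of $z$ by an induction on cumulants,
re-expands each term of the series, and collects powers of $n$. The remainder is
estimated with H\"older's inequality, convexity and an inverse moment of $w$,
and a second series is used for the variance. One could avoid the inverse moment
by using $|\bar a_n|\le\max_i|a_i|$, as Doukhan and Lang do in their bounds for
ratios \cite{doukhan}, but the analysis of the high moments of sums would
remain. For the first-order bias alone, Deligiannidis \emph{et al.}\
\cite{deligiannidis} need few positive moments, although they too assume an
inverse one.

A different and well established way to treat a positive denominator is to write
$1/z=\int_0^\infty e^{-tz}\dd t$. This device has been used for inverse moments
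\cite{cressie} and their expansions \cite{znidaric}, and for self-normalized
sums \cite{fuchs}. The exact integrals from which we start are instances of a
general formula of de la Pe\~na, Yao and Zou \cite{delapena}. The closest work
in method is that of Merhav \cite{merhav}, who writes the moments of the
compression ratio of a code in this form, and extracts the $1/n$ bias by a
boundary version of Laplace's method.

We shall combine this representation with another standard device, repeated
integration by parts \cite{erdelyi}. Our contribution is the observation that
together they prove the whole theorem of Ref.~\cite{cbrm}, for the mean and the
variance and to every order, under weaker hypotheses. Integration by parts
returns an integral of the original form with an extra factor $1/n$, and every
integral of that form is bounded in $n$. The remainder therefore needs no
separate analysis, and neither the combinatorics of moments nor any theorem on
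Laplace's method is required.

Section~\ref{sec:statistics} presents the expansions, and
Section~\ref{sec:corrections} illustrates their use. The theorem and its
complete proof are in the appendix, which uses only dominated convergence,
Fubini's theorem and elementary calculus.

\section{Statistics of re-weighting to all orders}
\label{sec:statistics}

Let $\ex{\cdot}$ denote expectation when the points are drawn from $p_0$, so
that the quantity being estimated is $\mu=\ex{aw}/\ex{w}$. We prove in the
appendix that, if $w$ is positive and $a$ and $w$ have finite moments of every
positive order, there are asymptotic expansions
\[
  \ex{\bar a_n}\sim\sum_{j\ge0}c_jn^{-j},\qquad
  \sigma^2(\bar a_n)\sim\sum_{j\ge0}v_jn^{-j},
\]
which begin with the terms given in Ref.~\cite{cbrm}:
\begin{align}
  \ex{\bar a_n}&=\frac{\ex{aw}}{\ex{w}}
   +\frac{\ex{aw}\ex{w^2}-\ex{w}\ex{aw^2}}{n\ex{w}^3}+\Oh(n^{-2}),
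   \label{eq:mean}\\
  \sigma^2(\bar a_n)&=
   \frac{\ex{a^2w^2}\ex{w}^2-2\ex{aw}\ex{aw^2}\ex{w}+\ex{aw}^2\ex{w^2}}
        {n\ex{w}^4}+\Oh(n^{-2}).
   \label{eq:var}
\end{align}

To describe the later terms, scale the weights so that $\ex{w}=1$, and introduce
for $t\ge0$ the damped average $\ex{Y}_t=\ex{Ye^{-tw}}/\ex{e^{-tw}}$. Define
three functions of $t$ and a differential operator by
\[
  m=\ex{w}_t,\qquad A=\ex{aw}_t,\qquad B=\ex{a^2w^2}_t,\qquad Lf=(f/m)'.
\]
The coefficients are then
\begin{align}
  c_j&=\left[L^jA\right]_{t=0},\label{eq:cj}\\
  v_j&=\left[L^j(tB-tA^2)+L^{j+1}(tA^2)\right]_{t=0}-\sum_{i=0}^jc_ic_{j-i}.
  \label{eq:vj}
\end{align}
Each new order in the bias is thus obtained by dividing by $m$ and
differentiating once. Ref.~\cite{cbrm} gives a procedure for computing the
coefficients, but no general formula.

\section{High order corrections}
\label{sec:corrections}

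\subsection{The second-order terms}

As an illustration, take $\ex{w}=1$ and shift the observable so that
$\ex{aw}=0$. We have $1/m=1+(\ex{w^2}-1)t+\Oh(t^2)$, so that
\[
  f/m=f_1t+f_2t^2+\Oh(t^3)\quad\Longrightarrow\quad
  (L^2f)(0)=2f_2+\left(\ex{w^2}-1\right)f_1 .
\]
For $f=A$ one finds $f_1=-\ex{aw^2}$ and
$f_2=\frac12\ex{aw^3}-\ex{aw^2}\ex{w^2}$. For $f=tB$ one finds
$f_1=\ex{a^2w^2}$ and $f_2=\ex{a^2w^2}\ex{w^2}-\ex{a^2w^3}$. Lastly,
$tA^2=\ex{aw^2}^2t^3+\Oh(t^4)$, so that at the origin $L^2(tA^2)=0$ and
$L^3(tA^2)=6\ex{aw^2}^2$. Eqs.~\eqref{eq:cj} and~\eqref{eq:vj} give
\begin{align}
  c_2&=\ex{aw^3}-\left(3\ex{w^2}-1\right)\ex{aw^2},\label{eq:c2}\\
  v_2&=\left(3\ex{w^2}-1\right)\ex{a^2w^2}-2\ex{a^2w^3}+5\ex{aw^2}^2 .
\end{align}

\subsection{An example: Gaussian statistics}

In the model studied in Ref.~\cite{cbrm} the weight is proportional to $e^{-h}$,
where $a$ and $h$ are jointly Gaussian and $\ex{h}=0$. Put
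$\lambda=e^{\sigma^2(h)}$ and normalize to $\ex{w}=1$. Weighting the
distribution by $w^k$ shifts the mean of $a$ by $-k\ex{ah}$, whence
$\mu=\ex{a}-\ex{ah}$ and
\[
  \ex{w^k}=\lambda^{k(k-1)/2},\qquad
  \ex{(a-\mu)w^k}=-(k-1)\ex{ah}\lambda^{k(k-1)/2}.
\]
Applying Eqs.~\eqref{eq:mean} and~\eqref{eq:c2} to $a-\mu$, we obtain
\[
  \ex{\bar a_n}=\mu+\ex{ah}\frac{\lambda}{n}
  \left[1-\frac{(\lambda-1)(2\lambda-1)}{n}\right]+\Oh(n^{-3}).
\]
When $\ex{ah}\ne0$, the second-order bias is smaller in magnitude than the
first-order bias only if $n>(\lambda-1)(2\lambda-1)$. For large fluctuations of
$h$ this takes about $2e^{2\sigma^2(h)}$ samples. This agrees with the
suggestion in Ref.~\cite{cbrm} that the expansion is useful only while
$\sigma^2(h)$ stays below a multiple of $\log n$.

\section{Conclusions}

Once the denominator of a re-weighted average has been moved into an exponent,
the samples decouple, and the expansions of the mean and the variance follow
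from one recursion. This replaces the geometric series, the cumulant induction,
the collection of powers and the remainder estimate of the original proof. It
also shows that very small weights need no hypothesis of their own, and reduces
the calculation of any coefficient to differentiation.

\appendix

\section{A short derivation of the asymptotic expansions}

The notation $F_n\sim\sum_jc_jn^{-j}$ means that, for each fixed $k$, stopping
the sum at $j=k$ leaves an error $\Oh(n^{-k-1})$ as $n\to\infty$. The following
is the theorem of Ref.~\cite{cbrm}, without its hypothesis on $w^{-1}$.

\begin{theorem}
Let $a$ and $w>0$ be random variables, not necessarily independent, with finite
moments of every positive order. Form $\bar a_n$ as in Eq.~\eqref{eq:average}
from $n$ independent copies of the pair $(a,w)$. Then $\ex{\bar a_n}$ and
$\sigma^2(\bar a_n)$ admit asymptotic expansions in powers of $1/n$, which begin
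as in Eqs.~\eqref{eq:mean} and~\eqref{eq:var}. Every coefficient is a polynomial
in $1/\ex{w}$ and the joint moments of $a$ and $w$.
\end{theorem}

\begin{proof}
Since $\bar a_n$ depends only on the ratios of the weights, we may take
$\ex{w}=1$. For $t\ge0$ put
\[
  \phi=\ex{e^{-tw}},\qquad
  m=\frac{\ex{we^{-tw}}}{\phi},\qquad
  A=\frac{\ex{awe^{-tw}}}{\phi},\qquad
  B=\frac{\ex{a^2w^2e^{-tw}}}{\phi}.
\]
All joint moments are finite and $e^{-tw}\le1$, so dominated convergence allows
us to differentiate under the expectations any number of times, from the right
at $t=0$. These functions are therefore smooth on $[0,\infty)$, with
\[
  \phi(0)=m(0)=1,\qquad m>0,\qquad \phi'=-m\phi<0 .
\]

\emph{Reduction to integrals.} Let $n\ge2$. Insert
$z^{-1}=\int_0^\infty e^{-tz}\dd t$ and $z^{-2}=\int_0^\infty te^{-tz}\dd t$,
and note that $e^{-tz}=\prod_ie^{-tw_i}$. By symmetry and independence,
\begin{align*}
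  \ex{\bar a_n}&=n\ex{\frac{a_1w_1}{z}}=n\int_0^\infty A\phi^n\dd t,\\
  \ex{\bar a_n^2}&=n\ex{\frac{a_1^2w_1^2}{z^2}}
                   +n(n-1)\ex{\frac{a_1w_1a_2w_2}{z^2}}\\
   &=n\int_0^\infty tB\phi^n\dd t+n(n-1)\int_0^\infty tA^2\phi^n\dd t .
\end{align*}
Because $w_i\le z$, the three ratios are bounded in modulus by the integrable
variables $|a_1|$, $a_1^2$ and $|a_1a_2|$. So Fubini's theorem applies, and the
three integrals converge absolutely, in particular for $n=2$. On $t\ge1$ we have
$\phi^n\le\phi(1)^{n-2}\phi^2$ with $\phi(1)<1$, so this range contributes only
an exponentially small amount. Hence, up to errors exponentially small in $n$,
\begin{equation}\label{eq:integrals}
  \ex{\bar a_n}=I_n[A],\qquad
  \ex{\bar a_n^2}=I_n[tB]+(n-1)I_n[tA^2],
\end{equation}
where for any smooth function $f$ on $[0,1]$ we define
\[
  I_n[f]=n\int_0^1f\phi^n\dd t=\int_0^1\frac{f}{m}\,(-\phi^n)'\dd t .
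\]

\emph{The recursion.} The function $(-\phi^n)'$ is positive and its integral is
at most one, so $|I_n[f]|\le\max_{[0,1]}|f/m|$ for every $n$. With $Lf=(f/m)'$,
which is again smooth, integration by parts gives
\[
  I_n[f]=f(0)+\frac1nI_n[Lf]-\frac{f(1)}{m(1)}\,\phi(1)^n .
\]
The last term is exponentially small. Applying this identity $k+1$ times, and
using the boundedness of $I_n[L^{k+1}f]$, we obtain
\begin{equation}\label{eq:expansion}
  I_n[f]=\sum_{j=0}^k\frac{(L^jf)(0)}{n^j}+\Oh(n^{-k-1}).
\end{equation}
Substitution in Eq.~\eqref{eq:integrals} expands $\ex{\bar a_n}$ and
$\ex{\bar a_n^2}$ to every order. The factor $n-1$ creates no positive power of
$n$, since $tA^2$ vanishes at the origin. Subtracting $\ex{\bar a_n}^2$ expands
the variance, and the coefficients are those of Eqs.~\eqref{eq:cj}
and~\eqref{eq:vj}. They are polynomials in the joint moments, because the only
denominators produced by differentiation are powers of $\phi(0)=m(0)=1$.

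\emph{The leading terms.} Replacing $a$ by $a-\mu$, where $\mu=\ex{aw}/\ex{w}$,
replaces $\bar a_n$ by $\bar a_n-\mu$. We may thus take $\ex{aw}=0$, so that
$A(0)=0$ and $A'(0)=-\ex{aw^2}$. If $f(0)=0$ then $(Lf)(0)=f'(0)$, and so
Eq.~\eqref{eq:expansion} gives
\[
  I_n[A]=-\frac{\ex{aw^2}}{n}+\Oh(n^{-2}),\qquad
  I_n[tB]=\frac{\ex{a^2w^2}}{n}+\Oh(n^{-2}).
\]
The function $tA^2$ vanishes to order at least three at the origin, and each
application of $L$ lowers this order by at most one, so
$I_n[tA^2]=\Oh(n^{-3})$. Both $(n-1)I_n[tA^2]$ and $\ex{\bar a_n}^2$ are
therefore $\Oh(n^{-2})$. Undoing the shift of $a$ and the scaling of $w$, we
find
\[
  \ex{\bar a_n}=\mu-\frac{\ex{(a-\mu)w^2}}{n\ex{w}^2}+\Oh(n^{-2}),\qquad
  \sigma^2(\bar a_n)=\frac{\ex{(a-\mu)^2w^2}}{n\ex{w}^2}+\Oh(n^{-2}),
\]
which are Eqs.~\eqref{eq:mean} and~\eqref{eq:var}.
\end{proof}

The only moment conditions used were $\ex{(1+a^2)w^q}<\infty$ for
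$q=0,1,2,\dots$. In particular $\phi$ need not be analytic at the origin, so
log-normal weights are covered. No convergence of the series at fixed $n$ is
asserted.

Finally, the same recursion expands the $r$th moment of $\bar a_n$, starting
from $z^{-r}=\int_0^\infty t^{r-1}e^{-tz}\dd t/(r-1)!$. In the $r$th power of
the numerator, the terms that involve $b$ distinct samples with multiplicities
$r_1,\dots,r_b$ contribute a fixed multiple of
\[
  (n-1)\cdots(n-b+1)\;I_n\Bigl[t^{r-1}\prod_{l=1}^b\ex{(aw)^{r_l}}_t\Bigr].
\]
The range $t\ge1$ is discarded as before, now by comparison with $n=r$. The
factor $t^{r-1}$ makes $I_n$ of order at most $n^{1-r}$, and $b\le r$, so
Eq.~\eqref{eq:expansion} again yields an expansion in non-negative powers of
$1/n$.

\end{document}
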